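\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newenvironment{stmt}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\begin{document}
\title{A universal floor for spurious canonical correlations and the rigidity of the Wachter edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The singular values of the whitened cross-correlation matrix of two large panels are usually compared with a benchmark computed for white noise, the Wachter distribution. We ask in which direction the edge of this benchmark can be wrong. The series are drawn independently from a common law, with no assumption of stationarity, mixing or finite moments. We prove that the upper edge of the limiting spectrum is never below the Wachter edge, and that it sits there only if the whole spectrum is the Wachter distribution. We also show that coincidences between series, as measured by the fourth moment of their pair correlation, push the edge all the way to one. The bound does not come from an ordering of moments: the mean squared singular value can be smaller than for white noise.
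\end{abstract}

\section{Introduction}

Time series that have nothing to do with each other often look related. Statisticians have known for a century that persistence and trends inflate the empirical correlation of two independent series \cite{Yule,Bartlett,GN}. The difficulty grows when $N$ inputs are confronted with $M$ outputs over a comparable number $T$ of dates, because one is then free to optimize over linear combinations on both sides.

Bouchaud, Laloux, Miceli and Potters \cite{BLMP} proposed a simple safeguard. One whitens each panel, computes the singular values of the cross-correlation matrix (the canonical correlations), and retains those lying above the noise band. Treating the row spaces of the two panels as mutually free, they found that this band has edges
\begin{equation}\label{edge}
s_\pm(n,m)=\left|\sqrt{n(1-m)}\pm\sqrt{m(1-n)}\right|,\qquad n=N/T,\quad m=M/T .
\end{equation}
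The density inside the band goes back to Wachter \cite{Wachter}. Independence does not imply freeness, however. For the sizes $T=265$, $N=50$, $M=16$ that appear in \cite{BLMP}, one has $s_+\approx0.64$. If independent Gaussian series are all confined to the same half of the frequencies, $T$ is in effect halved and the edge moves to $0.85$.

One may then wonder whether the error always has this sign. Could some mixture of persistence, seasonality, jumps and clustered volatility produce a \emph{lower} edge than white noise? And if the edge is found at the expected place, does this say anything about the rest of the spectrum? We answer both questions for series drawn independently from one arbitrary population. The value $s_+$ is a floor for the edge, and a population that attains the floor reproduces the entire Wachter curve.

Most earlier work gives conditions under which the benchmark is correct; see \cite{BG} for a review. The density is known to hold for i.i.d.\ entries of finite variance \cite{YP}, and for products of projections satisfying a trace condition \cite{Kunisky}. The top singular value has Tracy--Widom fluctuations around $s_+$ for Gaussian entries \cite{Johnstone}, and for i.i.d.\ entries under a fourth order tail condition \cite{Yang}. Converse statements exist for the Mar\v{c}enko--Pastur law \cite{Yaskov,Xie}, but they start from the whole spectrum and not from its edge. The closest extremal result we know is that of Haikin, Zamir and Gavish \cite{HZG}. They bound the moments of order two to four of a random subset of a frame from below by Wachter moments, and second and fourth powers of inner products govern their equality case, as they will ours. For canonical correlations such a comparison already fails for the second moment. Our statements are modelled instead on two facts about large regular graphs: the Alon--Boppana bound \cite{Nilli}, and the theorem of Ab\'ert, Glasner and Vir\'ag that graphs attaining it are locally trees \cite{AGV}.

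We formulate the result in Section 2 and prove it in Sections 3 and 4, leaving the resolvent calculations to the Appendix. Section 5 applies it and shows by examples what cannot be improved.

\section{Mathematical setting and central result}

Let $x_1,\dots,x_L\in\R^T$, with $L=N+M\le T$, be independent series with a common law $\mu$. We only ask that $\mu$ give no mass to any hyperplane through the origin, so that the series are linearly independent. The first $N$ are the rows of $X$ and the others the rows of $Y$. We set $\hat X=(XX^\top)^{-1/2}X$, define $\hat Y$ likewise, and call $s_1\ge\dots\ge s_{\min(N,M)}$ the singular values of $\hat Y\hat X^\top$.

The $s_i$ depend only on the two row spaces. The model therefore allows any invertible mixing of the inputs among themselves, and of the outputs among themselves. Since $\mu$ may be a mixture, each series may also have its own randomly drawn memory and tails. By interlacing, if a row space is replaced by another of the same dimension that shares with it a subspace of codimension $k$, the number of $s_i$ above any level changes by at most $k$.

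We let $T\to\infty$, possibly along a subsequence, with $\mu=\mu_T$ arbitrary and
\[
N/T\to n>0,\qquad M/T\to m>0,\qquad n+m<1 .
\]
By compactness we may assume that $\nu_T=T^{-1}\E\sum_i\delta_{s_i}$ has a weak limit $\nu$. The \emph{edge} $\bar s$ is the largest point of the support of $\nu$. It is not affected by $o(T)$ outliers. For Gaussian white noise the limit is \cite{Wachter,BLMP}
\[
\nu_0({\rm d}s)=\frac{\sqrt{(s^2-s_-^2)(s_+^2-s^2)}}{\pi s(1-s^2)}\,{\rm d}s,\qquad s_-<s<s_+ ,
\]
and $s_+<1$.

We write $\tau=T^{-1}\Tr$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the trace norm divided by $T$. For independent $x,x'$ of law $\mu$, the pair correlation and the temporal correlation matrix are
\[
\rho=\frac{\langle x,x'\rangle}{|x|\,|x'|},\qquad \Sigma=T\,\E\frac{xx^\top}{|x|^2}.
\]
They are related by
\begin{equation}\label{rho2}
T\,\E\rho^2=\tau(\Sigma^2)=1+\tau\big[(\Sigma-1)^2\big].
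\end{equation}

A few common trends or a few aberrant series can dominate $\rho$ without affecting $\nu$, so we must be allowed to discard them. Take deterministic orthogonal projectors $\Pi$ of rank $T-o(T)$ and sets $\mathcal E$ with $\mu(\mathcal E)\to1$. We call the law of $\Pi x/|\Pi x|$, conditioned on $x\in\mathcal E$, a \emph{trimming} of $\mu$. By interlacing, trimming does not change $\nu$. A second trimming inside the range of the first is again a trimming.

\begin{stmt}{Theorem}
For every sequence of laws $\mu_T$ the following holds.
\begin{enumerate}
\item[(i)] The edge satisfies $\bar s\ge s_+(n,m)$.
\item[(ii)] These three properties are equivalent:
\begin{enumerate}
\item[(a)] $\bar s=s_+(n,m)$;
\item[(b)] $\nu=\nu_0$;
\item[(c)] some trimming satisfies $T\E\rho^2\to1$ and $T\E\rho^4\to0$.
\end{enumerate}
\item[(iii)] Either $\bar s=1$, or some trimming satisfies $\|\Sigma\|=O(1)$ and $T\E\rho^4\to0$.
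\end{enumerate}
\end{stmt}

In particular, if the single number $s_1$ tends to $s_+$ in probability, the whole spectrum is $\nu_0$. Since (c) does not involve $n$ or $m$, the benchmark is then also valid for every other pair of ratios. Part (i) has a finite size form, uniform in the law of the series.

\begin{stmt}{Corollary}
For every $\epsilon>0$ there is $c>0$ with the following property. If $T\ge1/c$ and $\min(N,M,T-N-M)\ge\epsilon T$, then for every $\mu$, with probability at least $1-e^{-cT}$, at least $cT$ singular values exceed $s_+(N/T,M/T)-\epsilon$.
\end{stmt}

Indeed, the expected number of such values is at least a constant times $T$, since otherwise a subsequence would contradict (i). Changing one series changes this number by at most one, and the bounded differences inequality \cite{BLM} concludes.

Being uniform in $\mu$, the Corollary also covers series that are i.i.d.\ only conditionally on a common environment, such as a market-wide volatility. Laws that charge hyperplanes (centred or discrete data) are no obstacle either, provided $X$ and $Y$ have full rank with probability tending to one. Adding a small enough Gaussian noise then leaves $\nu$ unchanged, so that (i) and the equivalence of (a) and (b) remain true.

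\section{Structure of the series from a gap below one}

We begin with (iii), which supplies the regularity that we did not assume. Suppose that $\bar s<1$. The letters $C,c$ denote positive constants independent of $T$.

Call a random non-negative integer \emph{negligible} if its mean is $o(T)$. For non-negative random matrices, write $O_1\simeq O_2$ if $O_2/C\le O_1\le CO_2$, as quadratic forms, on a subspace of negligible codimension. For positive definite matrices this says that a negligible number of eigenvalues of $O_2^{-1}O_1$ lie outside $[1/C,C]$. The relation is transitive. It is preserved by congruence, by inversion, by adding the identity to both sides, and by perturbations of negligible rank.

Let $K$ be the $L\times L$ Gram matrix of all the series, let $K_0$ be its block diagonal part, and set
\[
H_t=\begin{pmatrix}XX^\top&tXY^\top\\ tYX^\top&YY^\top\end{pmatrix}=K_0+t(K-K_0).
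\]
The eigenvalues of $K_0^{-1}H_t$ are the numbers $1\pm ts_i$, together with $|N-M|$ ones. Our assumption therefore reads $K\simeq K_0$, and this remains true however the individual series are rescaled.

\paragraph{Step 1: a good scale for each series.}
This step adapts the averaging argument showing that an unconditional basis of a Hilbert space is, once normalized, a Riesz basis \cite{Lorch}. The normalization is in the spirit of \cite{Forster}. Consider, for $h\in\R^L$,
\[
\log\det\big(K+\diag(e^{h_i})\big)-\frac12\sum_ih_i
=\log\sum_{I}\det(K_{I^c})\,e^{\frac12\sum_{i\in I}h_i-\frac12\sum_{i\notin I}h_i}.
\]
All principal minors of $K$ are positive, so this function is strictly convex and tends to infinity with $|h|$. At its unique minimizer, the Gram matrix $\tilde K$ of the vectors $\tilde x_i=e^{-h_i/2}x_i$ satisfies $[(1+\tilde K)^{-1}]_{ii}=1/2$ for all $i$. By uniqueness, the law of $\tilde K$ is invariant under permutations of the $L$ indices.

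Let $Q$ be either $(1+\tilde K)^{-1}$ or $(1+\tilde K^{-1})^{-1}=1-(1+\tilde K)^{-1}$. In both cases $0<Q<1$ and $Q_{ii}=1/2$. Moreover $Q\simeq Q_0$, where $Q_0$ is the same function of the block diagonal part of $\tilde K$. Let $\Delta$ be diagonal, with $N$ entries $\sqrt{M/N}$ followed by $M$ entries $-\sqrt{N/M}$. Since $\Delta Q_0\Delta\simeq Q_0$, we have $\Delta Q\Delta\le CQ$ on a subspace of negligible codimension $d$.

By exchangeability, the same is true when the entries of $\Delta$ are shuffled by an independent uniform permutation. Then $\E\Delta_i^2=1$ and $\E\Delta_i\Delta_j=-1/(L-1)$ for $i\ne j$, so that for $L\ge4$
\[
\E[\Delta Q\Delta\,|\,Q]=\frac12-\frac{Q-1/2}{L-1}\ge\frac13 .
\]
If $P$ is the spectral projector of $Q$ on $[0,1/(6C)]$ and $k$ its rank, we get
\[
\tfrac13\,\E k\le\E\,\Tr(P\Delta Q\Delta)\le\tfrac16\,\E k+\|\Delta\|^2\,\E d .
\]
Hence $k$ is negligible. The two choices of $Q$ together give $\tilde K\simeq1$.

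\paragraph{Step 2: restoring independence.}
The scales just found depend on the whole sample, and we now replace them by a trimming. Let $d$ be the negligible number of eigenvalues of $\tilde K$ outside $[1/C,C]$. Choose a deterministic $k=o(T)$ with $\E d=o(k)$, and let $\Pi$ project on the orthogonal complement of $x_1,\dots,x_k$. The Gram matrix $K'$ of the vectors $\Pi\tilde x_j$, $j>k$, still satisfies $K'\simeq1$. We claim that its diagonal part does too.

For the lower bound, $K'\ge(1-P)/C$ for a projector $P$ of negligible rank. Therefore
\begin{equation}\label{diag}
\#\{j:K'_{jj}<1/(2C)\}\le2\,\Tr P .
\end{equation}
For the upper bound, fix $j>k$. Take the principal submatrix of $(\tilde K-C)_+$ with indices $\{1,\dots,k,j\}$, and let $P'$ be the projector on its range. By exchangeability $\E P'_{jj}\le\E d/(k+1)\to0$. When $P'_{jj}\le1/2$, let $y$ be the $j$th column of $1-P'$ divided by $1-P'_{jj}$. It lies in the kernel of the submatrix, with $y_j=1$ and $|y|^2\le2$. Thus
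\[
K'_{jj}\le\Big|\sum_iy_i\tilde x_i\Big|^2=y^\top\tilde Ky\le2C ,
\]
and the claim follows.

The Gram matrix of the unit vectors $\Pi x_j/|\Pi x_j|$, $j>k$, is therefore $\simeq1$. Given $x_1,\dots,x_k$, these vectors are i.i.d. We freeze $x_1,\dots,x_k$ at a value for which the conditional mean number of exceptional eigenvalues is at most its overall mean. This defines a trimming. Adding $k$ fresh series is harmless, so we may now assume $|x|=1$ and $K\simeq1$.

\paragraph{Step 3: $\Sigma$ can be made bounded.}
The matrix $\Gamma=\sum_ix_ix_i^\top$ has a negligible number $d$ of eigenvalues above some $C$, and $\E\Gamma=(L/T)\Sigma$. Fix $\ell>2C$, and let $P$, of rank $k$, be the spectral projector of $\E\Gamma$ on $(2C,\ell]$. By independence $\E\,\Tr(P\Gamma P)^2\le\ell^2T+L$, so
\[
2Ck\le\E\,\Tr(P\Gamma P)\le Ck+\sqrt{(\ell^2T+L)\,\E d}\,.
\]
Thus $k=o(T)$. At most $L/\ell$ eigenvalues of $\E\Gamma$ exceed $\ell$, and $\ell$ is arbitrary, so only $o(T)$ of them exceed $2C$.

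Let $\Pi$ remove the corresponding eigenvectors. The Gram matrix of the $\Pi x_i$ is $\simeq1$. By the argument of Eq.~(\ref{diag}), the set $\mathcal E=\{|\Pi x|\ge c\}$ has probability tending to one for some $c$. After this second trimming,
\begin{equation}\label{reg}
|x|=1,\qquad\|\Sigma\|=O(1),\qquad K\simeq K_0\simeq1 .
\end{equation}
In particular $\E\,\Tr K^2\le L+L^2\E\rho^2=O(T)$.

\paragraph{Step 4: there are no coincidences.}
Define $\Gamma$, $C$ and $d$ as above for the new law, and let $x$ be one more independent series. Then
\[
\E\,x^\top(\Gamma-C)_+x\le\frac{\|\Sigma\|}{T}\sqrt{\E d\;\E\,\Tr K^2}\to0 ,
\]
so $\sum_i\langle x,x_i\rangle^2\le C+1$ with probability tending to one.

Fix $\delta>0$. Given $x$, the number of $i$ with $|\langle x,x_i\rangle|>\delta$ is binomial, with mean $\lambda(x)\le\|\Sigma\|/\delta^2$. We have just shown that this number exceeds $(C+1)/\delta^2$ with vanishing probability. But a binomial variable with $L\to\infty$ trials and mean bounded away from zero exceeds any fixed level with probability bounded away from zero. Hence $\lambda(x)\to0$ in probability, and also in mean since it is bounded. Finally
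\[
L\,\E\rho^4\le\delta^2\|\Sigma\|+\E\lambda(x).
\]
As $\delta$ is arbitrary, $T\E\rho^4\to0$, which completes the proof of (iii).

\section{The edge from a trace inequality}

To prove (i), and that (a) implies (c), we may assume $\bar s<1$ and work with the trimmed law of Section 3. Fix $t>1$ with $t\bar s<1$, and set
\[
r=\sqrt{t^2-1},\qquad J=\begin{pmatrix}1&t\\t&1\end{pmatrix}\otimes1_T .
\]
Constants may now depend on $t$. The absence of coincidences leads to the following mean field equations, which are derived in the Appendix.

\begin{stmt}{Lemma 1}
There are functions $\phi(x),\psi(x)$ with values in $[c,1/c]$, and a deterministic $2T\times2T$ matrix $0\le\cG\le1/c$, with the following property. Let
\[
U=N\,\E[\phi\,xx^\top],\qquad V=M\,\E[\psi\,xx^\top],\qquad W=\diag(U,V),
\]
and let $A,B$ be the two diagonal blocks of $\cS=J-J\cG J$. Then
\begin{gather}
\|\cG(1+JW)-W\|_1\to0,\label{mf1}\\
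\E\,|x^\top Ax-1/\phi|+\E\,|x^\top Bx-1/\psi|\to0.\label{mf2}
\end{gather}
\end{stmt}

Note that $W$ is bounded and that $A,B\le1$. The matrices $U$ and $V$ need not commute, and we will not solve these equations. We will show instead that they cannot hold when $t>1/s_+$. The first step compares them with a scalar problem. For $u,v\ge0$ define
\[
D(u,v)=1+u+v-r^2uv,\qquad a(u,v)=\frac{1-r^2v}{\max(1,D(u,v))}.
\]

\begin{stmt}{Lemma 2}
For each $T$, take at most $T$ unit vectors $e_k\in\R^T$, not necessarily orthogonal, and numbers $u_k,v_k\ge0$ such that
\[
U'=\sum_ku_ke_ke_k^\top\le U,\qquad V'=\sum_kv_ke_ke_k^\top\le V .
\]
Then $T^{-1}\sum_k(u_k+v_k)\,[e_k^\top Ae_k-a(u_k,v_k)]_+\to0$. The same holds with $B$ and $a(v_k,u_k)$.
\end{stmt}

\noindent\emph{Proof.} We first show that the negative part $\cB_-$ of
\[
\cB=\begin{pmatrix}\cG&W^{1/2}\\W^{1/2}&1+W^{1/2}JW^{1/2}\end{pmatrix}
\]
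satisfies $\|\cB_-\|_1\to0$. By Eq.~(\ref{mf1}), up to an error that vanishes in $\|\cdot\|_1$,
\[
\begin{pmatrix}\cG&W\\W&W+WJW\end{pmatrix}
=\begin{pmatrix}1\\1+WJ\end{pmatrix}\cG\begin{pmatrix}1&1+JW\end{pmatrix}\ge0 .
\]
Let $P$ be the spectral projector of $W$ on $(\epsilon,\infty)$. Multiply the left-hand side on both sides by the bounded matrix $\diag(1,PW^{-1/2})$, and add $\diag(0,1-P)$. The result is $\cB$ with $W^{1/2}$ replaced by $PW^{1/2}$, which differs from $\cB$ by $O(\sqrt\epsilon)$ in norm. Letting $T\to\infty$ and then $\epsilon\to0$ gives $\|\cB_-\|_1\to0$.

Evaluating $\cB$ on $\theta=(J\xi,-\omega)$, with $\xi,\omega\in\R^{2T}$, yields the variational bound
\[
\xi^\top\cS\xi\le(\xi-W^{1/2}\omega)^\top J(\xi-W^{1/2}\omega)+|\omega|^2+\theta^\top\cB_-\theta .
\]
Put $f_k=\sqrt{u_k}\,U^{-1/2}e_k$ and $g_k=\sqrt{v_k}\,V^{-1/2}e_k$, the inverses being taken on the ranges. Then $\sum f_kf_k^\top\le1$ and $\sum g_kg_k^\top\le1$. For $y\in\R^2$, the choice $\xi=(e_k,0)$, $\omega=(y_1f_k,y_2g_k)$ gives
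\[
e_k^\top Ae_k\le\mathcal Q(u_k,v_k;y)+\theta_k^\top\cB_-\theta_k ,
\]
where
\[
\mathcal Q(u,v;y)=1-2(\sqrt u\,y_1+t\sqrt v\,y_2)+(1+u)y_1^2+2t\sqrt{uv}\,y_1y_2+(1+v)y_2^2 .
\]

The quadratic part of $\mathcal Q$ has determinant $D$. If $D>0$, the minimum over $y$ is $(1-r^2v)/D$. The condition $D<1$ forces $r^2v>1$. If $D\le0$ the infimum is $-\infty$; at $D=0$ this is because the linear term does not vanish on the kernel when $r^2v\neq1$. In every case $\inf_y\mathcal Q\le a(u,v)$.

The pairs $(u_k,v_k)$ stay in a compact set. Given $\epsilon>0$, we can therefore choose each $y$ from a fixed finite set so that $\mathcal Q(u_k,v_k;y)\le a(u_k,v_k)+\epsilon$. The matrix $\sum_k(u_k+v_k)\theta_k\theta_k^\top$ is then bounded, because each of its diagonal blocks is. Hence the average in the Lemma is at most $C\epsilon+C_\epsilon\|\cB_-\|_1$. The argument for $B$ is symmetric. \hfill$\square$

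\paragraph{The floor.}
We combine the four traces of $U,V$ against $A,B$, with weights chosen to produce a perfect square. Let
\[
p=\frac{t\sqrt m+r\sqrt n}{\sqrt n+\sqrt m},\quad q=\frac{t\sqrt n+r\sqrt m}{\sqrt n+\sqrt m},\quad\alpha=q(2t-q),\quad\beta=p(2t-p).
\]
These numbers are positive. From $p+q=t+r$ one finds $\alpha+p^2=1+2rp$, $\beta+q^2=1+2rq$ and $\alpha+\beta=1+2pq$. Consequently
\begin{equation}\label{square}
(\alpha u+q^2v)(1-r^2v)+(p^2u+\beta v)(1-r^2u)=D(u,v)-[1-r(pu+qv)]^2 .
\end{equation}
Define $\Phi(U',V')=\tau[(\alpha U'+q^2V')A+(p^2U'+\beta V')B]$. For $U',V'$ as in Lemma 2, we obtain
\begin{equation}\label{upper}
\Phi(U',V')\le1-\frac1T\sum_k\frac{[1-r(pu_k+qv_k)]^2}{\max(1,D(u_k,v_k))}+o(1).
\end{equation}
This applies to $(U,V)$ itself, since two non-negative matrices can be diagonalized by the same congruence. Explicitly, take $e_k$ proportional to $(U+V)^{1/2}h_k$, where the $h_k$ form an orthonormal eigenbasis of $(U+V)^{-1/2}U(U+V)^{-1/2}$ in the range of $U+V$. Thus $\Phi(U,V)\le1+o(1)$.

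On the other hand, $\Phi(U,V)$ can be computed from Eq.~(\ref{mf2}). The mixed traces $\tau(VA)$ and $\tau(UB)$ are accessible because inputs and outputs have the same law:
\begin{align}
\Phi(U,V)&=\alpha n+\beta m+p^2n\,\E\frac\phi\psi+q^2m\,\E\frac\psi\phi+o(1)\nonumber\\
&=F(t)+pq\sqrt{nm}\;\E\Big[\kappa+\frac1\kappa-2\Big]+o(1).\label{lower}
\end{align}
Here $\kappa=p\sqrt n\,\phi/(q\sqrt m\,\psi)$, and
\[
F(t)=\alpha n+\beta m+2pq\sqrt{nm}=t^2(n+m)+2tr\sqrt{nm}.
\]
To check the last equality, write the middle expression as $2t(qn+pm)-(q\sqrt n-p\sqrt m)^2$, and use
\[
q\sqrt n-p\sqrt m=t(\sqrt n-\sqrt m),\qquad qn+pm=t(\sqrt n-\sqrt m)^2+(t+r)\sqrt{nm}.
\]
Since $\kappa+1/\kappa\ge2$, we conclude that
\begin{equation}\label{central}
F(t)\le1\qquad\text{whenever } t>1\text{ and }t\bar s<1 .
\end{equation}

The function $F$ is strictly increasing. Write $n=\sin^2\vartheta_1$ and $m=\sin^2\vartheta_2$ with acute angles. Then $\vartheta=\vartheta_1+\vartheta_2<\pi/2$ and $s_+=\sin\vartheta$. The identity $\sin^2\vartheta=n+m+2\sqrt{nm}\cos\vartheta$ says exactly that $F(1/s_+)=1$. Equation (\ref{central}) therefore gives $\bar s\ge s_+$, which is part (i).

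\paragraph{The case of equality.}
Suppose now that $\bar s=s_+$, so that $t$ may increase to $1/s_+$. We write $f\approx g$ if $\limsup_T|f-g|$ tends to zero as $t\uparrow1/s_+$. The constants of Lemma 1 may degenerate in this limit, but they only enter terms that vanish at fixed $t$.

Since $F(t)\to1$, Eqs.~(\ref{upper}) and (\ref{lower}) give $\E[\kappa+1/\kappa-2]\approx0$. Thus $\kappa$ is close to one in probability. Introduce
\[
u_0=\frac{\sqrt n}{rp(\sqrt n+\sqrt m)},\qquad v_0=\frac{\sqrt m}{rq(\sqrt n+\sqrt m)} .
\]
Then $r(pu_0+qv_0)=1$, and $\kappa$ is the ratio of $n\phi/u_0$ to $m\psi/v_0$. Moreover $u_0(1-r^2v_0)=\lambda n$ and $v_0(1-r^2u_0)=\lambda m$, with $\lambda=t/[rpq(\sqrt n+\sqrt m)^2]$. It follows that $D(u_0,v_0)\ge1$ and, by Eq.~(\ref{square}), that $D(u_0,v_0)=\lambda F(t)$. Hence
\begin{equation}\label{a0}
a(u_0,v_0)=\frac{n}{u_0F(t)} .
\end{equation}

Next we extract from $U$ and $V$ a common part. Set
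\[
\chi=\min\Big(\frac{N\phi}{Tu_0},\frac{M\psi}{Tv_0}\Big),\qquad\Omega=T\,\E[\chi\,xx^\top],
\]
so that $u_0\Omega\le U$ and $v_0\Omega\le V$. By Eq.~(\ref{mf2}),
\[
\tau(\Omega A)=\frac n{u_0}\,\E\min(1,1/\kappa)+o(1)\approx\frac n{u_0},
\]
and similarly $\tau(\Omega B)\approx m/v_0$. Therefore $\Phi(u_0\Omega,v_0\Omega)\approx F(t)\approx1$.

Apply Eq.~(\ref{upper}) in an eigenbasis of $\Omega$. An eigenvalue $\sigma$ contributes the numerator $(1-\sigma)^2$. The denominator is at most $1+(u_0+v_0)^2/(4r^2u_0v_0)$, which stays bounded as $t\uparrow1/s_+$. We obtain
\begin{equation}\label{Omega}
\tau\big[(\Omega-1)^2\big]\approx0 .
\end{equation}

It remains to remove the weight $\chi$. Fix a small $\epsilon>0$. The spectral subspace $\{\Omega\ge1-\epsilon\}$ has a codimension $d$ with $d/T\approx0$. Use Lemma 2 once more, with $(u_k,v_k)=(1-\epsilon)(u_0,v_0)$ and with $e_k$ an orthonormal eigenbasis of the compression of $A$ to this subspace. By interlacing and $A\le1$,
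\[
\tau\Big[\big(A-a((1-\epsilon)u_0,(1-\epsilon)v_0)\big)_+\Big]\le d/T+o(1).
\]
As $\epsilon$ is arbitrary, Eq.~(\ref{a0}) gives $\tau[(A-n/u_0)_+]\approx0$. The bound on $\|\Sigma\|$ does not depend on $t$, so Eq.~(\ref{mf2}) yields $\E(1/\phi-n/u_0)_+\approx0$. Since $\kappa$ is close to one in probability, this implies $\E(1-\chi)_+\approx0$.

But $\E\chi=\tau(\Omega)\approx1$ by Eq.~(\ref{Omega}). Hence $\E|\chi-1|\approx0$, and
\[
\|\Sigma-1\|_1\le\E|\chi-1|+\|\Omega-1\|_1\approx0 .
\]
The left-hand side does not depend on $t$, so it tends to zero. As $\Sigma$ is bounded, Eq.~(\ref{rho2}) gives $T\E\rho^2\to1$. Thus (a) implies (c). The Appendix shows that (c) implies (b), and (b) obviously implies (a).

\section{Application: persistence vs.\ fat tails}

Two diagnostics are displayed in \cite{BLMP}: the histogram of pair correlations and the singular value spectrum. The Theorem ties them together, most simply when the original law already has $\|\Sigma\|=O(1)$.

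In that case trimming can be dispensed with. Normalize the series to unit length, and let $\tilde\rho$ be the correlation of $\Pi x$ and $\Pi x'$. Then $|\rho|\le|\tilde\rho|\,1_{\{x,x'\in\mathcal E\}}+\varepsilon$, where
\[
\varepsilon=|\langle(1-\Pi)x,x'\rangle|+|\rho|\,1_{\{x\notin\mathcal E\text{ or }x'\notin\mathcal E\}}
\]
satisfies $\varepsilon\le2$ and $\E\varepsilon^2=o(1/T)$. Since $T\E\rho^2\ge1$ always, each of the two moment conditions passes from the trimmed law to the original one. We obtain three statements.
\begin{itemize}
\item If $T\E\rho^2\to1$ and $T\E\rho^4\to0$, the benchmark is exact.
\item If $T\E\rho^2\not\to1$, the edge lies strictly above $s_+$, and a positive fraction of the modes look significant. This is the effect of shared persistence or of a shared volatility profile.
\item If $T\E\rho^4\not\to0$, the edge is at one. This is the effect of jumps that carry a finite share of the squared length of a typical series.
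\end{itemize}
When $\Sigma=1$ there is thus no middle ground: the spectrum is $\nu_0$, or it extends to $s=1$. This covers every law invariant under cyclic time shifts and under sign changes of single observations, whatever its tails and its volatility correlations.

\paragraph{An inequality at finite size.}
Wilks' statistic obeys an exact counterpart of (i). For all $N+M\le T$ and every $\mu$, with $\Psi$ the digamma function,
\begin{equation}\label{wilks}
\E\sum_i\log\frac1{1-s_i^2}\ \ge\ \sum_{j=0}^{M-1}\Big[\Psi\Big(\frac{T-j}2\Big)-\Psi\Big(\frac{T-N-j}2\Big)\Big].
\end{equation}
Equality holds if and only if the line spanned by $x$ is uniformly distributed.

To see this, let $\rho_{ij}$ be the correlation of input $i+1$ and output $j+1$, after the first $i$ inputs and the first $j$ outputs have been projected out. Telescoping Gram determinants gives
\[
\prod_i(1-s_i^2)=\frac{\det K}{\det K_0}=\prod_{i=0}^{N-1}\prod_{j=0}^{M-1}(1-\rho_{ij}^2).
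\]
Given the series projected out, the two normalized residuals $\xi,\xi'$ are i.i.d.\ in dimension $d=T-i-j$. Now $\E\langle\xi,\xi'\rangle^{2k}=|\E\xi^{\otimes2k}|^2$ is smallest for the uniform law, whose moment tensor is the orthogonal projection of $\E\xi^{\otimes2k}$ on the rotation invariant tensors. This is Sidelnikov's inequality \cite{Sidelnikov,Tan}. Expanding the logarithm gives
\[
-\E\log(1-\rho_{ij}^2)\ge\Psi(d/2)-\Psi((d-1)/2),
\]
and the sum over $i,j$ is Eq.~(\ref{wilks}). Equality in the term $i=j=0$ fixes all even moments of $x/|x|$, and the uniform law gives equality in every term.

\paragraph{The moments are not ordered.}
One might expect white noise to minimize every increasing statistic of the spectrum. It does not. Split the dates into two sets, the first of size $\gamma T$. Let $e$ be a uniformly chosen signed coordinate vector in the first set, and $g$ a uniform unit vector supported by the second. Take $x=e+\epsilon g$ with probability $\lambda\gamma$, and $x=\sqrt{1-\epsilon^2}\,g$ otherwise. We require $\lambda\gamma<1$ and $\max(n,m)<1-\gamma$, so that both panels have full rank.

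As $\epsilon\to0$ at fixed $T$, the row space of $X$ tends to the sum of two pieces. One is spanned by the dates that have been drawn, a fraction $h(n)=1-e^{-\lambda n}$ of the first set for large $T$. The other is a uniformly distributed subspace supported by the second set. We let $\epsilon\to0$ fast enough with $T$. The mean of $\sum s_i^2$ is the trace of the product of the two mean projectors, whence
\[
\int s^2\,\nu({\rm d}s)=nm+\frac\gamma{1-\gamma}\,[h(n)-n]\,[h(m)-m].
\]
If $n\ne m$, choose $\lambda$ strictly between $-\log(1-n)/n$ and $-\log(1-m)/m$, and $\gamma$ small. The second moment is then smaller than its white noise value $nm$.

\paragraph{A common covariance is not enough.}
In the same construction take $\gamma=1/2$, $\lambda=1$ and $n=m<1/2$, but exchange the two sets of dates for the outputs. Both populations are now exactly white, with mean zero and $\E xx^\top=1/T$. In each half, a coordinate subspace of relative dimension $h=1-e^{-n}$ faces a uniform subspace of relative dimension $2n-h$. The edge is therefore $s_+(h,2n-h)$.

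In terms of the sum $\sigma<1$ and the product $\pi$ of its two arguments, $s_+^2=\sigma-2\pi+2\sqrt{\pi(1-\sigma+\pi)}$, which increases strictly with $\pi$. The edge thus falls \emph{below} $s_+(n,n)$. The common law in the Theorem cannot be replaced by a common covariance.

\section{Conclusions and open problems}

For series drawn from a common population, the benchmark of \cite{BLMP} errs in one direction only. A singular value distinctly below $s_+$ is exceeded by a positive fraction of pure noise modes, whatever the dynamics of the series. A value above $s_+$ is evidence of a relation only to the extent that the series are white, in the sense of condition (c). Conversely, an edge found at $s_+$ certifies the whole density.

Our results concern the macroscopic scale, and the constant in the Corollary comes from a compactness argument. It would be interesting to find its best value, and to know whether the floor persists on the Tracy--Widom scale $T^{-2/3}$. We have also left aside two operations used in \cite{BLMP}: the removal of a finite fraction of small principal components, and the comparison of a panel with its own past. In both cases the row spaces are no longer spanned by independent series, and another argument is needed.

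\section*{Appendix: the cavity equations}

We use the standard leave-one-out method \cite{BZ}, with a block structure close to that of \cite{Yang}. Equations of the same type describe Gaussian mixtures \cite{BC}. For the moment we assume only $|x|=1$ and $T\E\rho^4\to0$.

Let $Z=\diag(X,Y)$, with rows $z_i=(x_i,0)$ or $(0,x_i)$. Then $H_t=ZJZ^\top$ and $K_0=ZZ^\top$. We need two regularizations:
\begin{itemize}
\item the real case, $J_\zeta=J$ with $0<t<1$ and $\zeta>0$;
\item the complex case, $J_\zeta=J+\zeta$ with $t>1$ and $\zeta=i\eta$, $\eta>0$.
\end{itemize}
Define
\[
R_\zeta=(ZJ_\zeta Z^\top+\zeta)^{-1},\qquad G_\zeta=Z^\top R_\zeta Z,\qquad S_\zeta=J_\zeta-J_\zeta G_\zeta J_\zeta .
\]
The real part of $R_\zeta^{-1}$ in the first case, and its imaginary part in the second, is at least a positive constant times $1+ZZ^\top$. All three matrices are therefore bounded at fixed $t,\zeta$, whatever the rows. The Schur complement $\zeta+z^\top S_\zeta z$ of any additional row $z$ has its real or imaginary part bounded below by the same constant. We may thus define
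\[
w_\zeta(z)=\frac1{\zeta+z^\top(\E S_\zeta)z},\qquad W_\zeta=\sum_i\E[w_\zeta(z_i)z_iz_i^\top],
\]
with $w_\zeta$ bounded. We claim that
\begin{equation}\label{cavity}
\max_i\E|(R_\zeta)_{ii}-w_\zeta(z_i)|\to0,\qquad\|(\E G_\zeta)(1+J_\zeta W_\zeta)-W_\zeta\|_1\to0 .
\end{equation}

For the proof we drop the subscript $\zeta$, and mark deleted rows by superscripts. Block inversion gives
\begin{gather*}
R_{ii}=\frac1{\zeta+z_i^\top S^{(i)}z_i},\qquad G=\sum_iR_{ii}\,(1-G^{(i)}J)z_iz_i^\top,\\
G-G^{(i)}=R_{ii}\,(1-G^{(i)}J)z_iz_i^\top(1-JG^{(i)}),
\end{gather*}
and hence $S^{(i)}-S=R_{ii}\,S^{(i)}z_iz_i^\top S^{(i)}$. The tensor $m_4=\E x^{\otimes4}$ has squared norm $\E\rho^4$. For every fixed complex matrix $O$, therefore,
\[
\E|x^\top Ox'|^4=\langle m_4,(O\otimes O\otimes\bar O\otimes\bar O)m_4\rangle\le\|O\|^4\,\E\rho^4 .
\]
The Efron--Stein inequality \cite{BLM}, applied conditionally on $z_i$, now gives
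\[
\E|z_i^\top(S^{(i)}-\E S^{(i)})z_i|^2\le C\sum_{j\ne i}\E|z_i^\top S^{(ij)}z_j|^4\le CT\,\E\rho^4\to0 .
\]
If $z$ is an independent copy of $z_i$, both $\E|(S-S^{(i)})z|$ and $\E|(G-G^{(i)})Jz|$ are at most $C\,\E|z_i^\top S^{(i)}z|$, which tends to zero. The first half of Eq.~(\ref{cavity}) follows.

For the second half, replace $R_{ii}$ by $w(z_i)$ in the sum for $G$, take expectations using the independence of $G^{(i)}$ and $z_i$, and replace $\E G^{(i)}$ by $\E G$. Each of the $L$ terms changes by $o(1)$ in unnormalized trace norm, as required.

\paragraph{Proof of Lemma 1.}
Assume Eq.~(\ref{reg}), $t>1$ and $t\bar s<1$. The eigenvalues of $K_0^{-1}H_t$ are bounded below by a positive constant, apart from a negligible number. So for some $c>0$ the matrices $\tilde H=\max(H_t,c)$ and $\tilde K_0=\min(K_0,1/c)$ differ from $H_t$ and $K_0$ by matrices of negligible rank. Set
\[
R=\tilde H^{-1},\quad\cG=\E[Z^\top RZ],\quad\phi(x_1)=\E[R_{11}|x_1],\quad\psi(x_L)=\E[R_{LL}|x_L].
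\]
The upper bounds in the Lemma follow from $0\le R\le1/c$ and $\|\E Z^\top Z\|\le\|\Sigma\|$. For the lower bound on $\phi$, use $R_{11}\ge1/\tilde H_{11}$, Jensen's inequality, and
\[
\E[\tilde H_{11}|x_1]\le c+1+\E[(H_t^2)_{11}|x_1]\le c+2+t^2\|\Sigma\| .
\]
The same argument applies to $\psi$.

In the complex case $R_\zeta^{-1}=H_t+i\eta(1+K_0)$. Comparing with $\tilde H+i\eta(1+\tilde K_0)$, we can write
\[
R_\zeta=R+O(\eta)+\Lambda .
\]
The middle term has norm at most $C\eta$, with $C$ independent of $\eta$, while $\Lambda$ has negligible rank and norm at most $2/\eta$. Exchangeability within each panel gives $\E|\Lambda_{ii}|\to0$. Also
\[
\E\|Z^\top\Lambda Z\|_1\le\frac2{\eta T}\sqrt{\E\,{\rm rank}\,\Lambda\;\E\,\Tr K_0^2}\to0 .
\]

Together with the first half of Eq.~(\ref{cavity}), this shows that each of the differences
\[
\E G_\zeta-\cG,\quad\E S_\zeta-\cS,\quad w_\zeta(z_1)-\phi(x_1),\quad w_\zeta(z_L)-\psi(x_L),\quad W_\zeta-W
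\]
is a sum of two terms. The first is at most $C\eta$ in operator or supremum norm. The second, at fixed $\eta$, is bounded and tends to zero in $\|\cdot\|_1$ or in mean.

Substitute these decompositions into the second half of Eq.~(\ref{cavity}), and into the identity $w_\zeta(z)[\zeta+z^\top(\E S_\zeta)z]=1$, using $\E|z_i^\top Oz_i|\le\|\Sigma\|\,\|O\|_1$ for deterministic $O$. The left-hand sides of Eqs.~(\ref{mf1}) and (\ref{mf2}) are then at most $C\eta+o(1)$. They do not depend on $\eta$, so they tend to zero. \hfill$\square$

\paragraph{Proof that (c) implies (b).}
We work with the trimmed law, for which $\|\Sigma-1\|_1\to0$ by Eq.~(\ref{rho2}), and use the real case. A superscript $\circ$ refers to the uniform law on the sphere. That law also satisfies Eq.~(\ref{cavity}), and its limiting spectrum is $\nu_0$.

For both laws, Eq.~(\ref{cavity}) says that $\E S_\zeta=(J^{-1}+W_\zeta)^{-1}+o(1)$ in $\|\cdot\|_1$, and this inverse has norm at most $2$. By rotation invariance, $w_\zeta^\circ$ is constant on each panel. Thus $\delta=\|\E S_\zeta-\E S_\zeta^\circ\|_1$ satisfies
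\begin{align*}
\delta&\le4\|W_\zeta-W^\circ_\zeta\|_1+o(1)\\
&\le\frac4T\sum_i\E|w_\zeta(z_i)-w^\circ_\zeta(z_i)|+o(1)\le\frac{4\delta}{\zeta^2}+o(1),
\end{align*}
where the last two steps use $\|\Sigma-1\|_1\to0$. For $\zeta>2$, all these quantities tend to zero. The functions
\[
f(\zeta)=\E\,\tau[(H_t+\zeta)^{-1}],\qquad g(\zeta)=\E\,\tau[(H_t+\zeta)^{-1}K_0]=\tau(\E G_\zeta)
\]
then differ by $o(1)$ from $f^\circ$ and $g^\circ$. They are Stieltjes transforms of measures on $[0,\infty)$ of mass at most one, so Vitali's theorem extends this to every $\zeta>0$.

Finally, $H_t\ge(1-t)K_0$ gives
\[
0\le g(0)-g(\zeta)\le\frac{\zeta f(\zeta)}{1-t},\qquad f^\circ(\zeta)\le\frac{\E^\circ\tau(K_0^{-1})}{1-t}=O(1).
\]
The last bound holds because $\E^\circ(K_0^{-1})_{11}=(T-2)/(T-N-1)$, and similarly for the outputs. The first bound also holds for the uniform law. Letting $T\to\infty$ and then $\zeta\to0$, we find $g(0)-g^\circ(0)\to0$. But
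\[
g(0)=\frac LT+\int\frac{2t^2s^2}{1-t^2s^2}\,\nu_T({\rm d}s)
\]
for every $0<t<1$. The measures $\nu$ and $\nu_0$ on $[0,1]$ thus have the same even moments and the same mass, and are equal. \hfill$\square$

\end{document}
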